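\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PO}{\mathbb{P}_{\mathcal{O}}}
\newcommand{\PU}{\mathbb{P}_{\mathcal{U}}}
\newcommand{\Gam}{\Gamma_{RRT}^{\alpha}}

\title{A First Moment Proof of the Consistency of\\ Residual Ratio Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual ratio thresholding (RRT) is a rule of Kallummil and Kalyani for model order selection in linear regression. Their main theorem establishes its large sample consistency, by way of a series expansion of the inverse Beta distribution function and limit theorems for chi square variables. This article gives a short, self-contained proof of the full theorem that needs neither tool. A change of variable bounds the RRT threshold from below, and one application of Markov's inequality then bounds the probability of missing the true order. The resulting error bound is explicit and holds at every sample size and signal to noise ratio (SNR). It also yields the high SNR guarantee for RRT, and consistency under a weaker condition on the signal.
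\end{abstract}

\section{Introduction}
Suppose that we observe ${\bf y}={\bf X}\boldsymbol{\beta}+{\bf w}$. The design ${\bf X}=[{\bf x}_1,\dotsc,{\bf x}_p]\in\mathbb{R}^{n\times p}$ is known and has rank $p<n$, the noise is ${\bf w}\sim\mathcal{N}({\bf 0}_n,\sigma^2{\bf I}_n)$, and both $\boldsymbol{\beta}\neq{\bf 0}_p$ and $\sigma^2>0$ are unknown. Model order selection (MOS) asks for the index $k_0=\max\{k:\boldsymbol{\beta}_k\neq0\}$. Residual ratio thresholding (RRT) \cite{rrt} answers with the last index at which adding a column reduces the residual by more than noise can explain. The subject of this article is the main theorem of \cite{rrt}, the large sample consistency of RRT \cite[Theorem 5]{rrt}. We first fix notation, and then describe the existing proof and the one given here.

\subsection{Notations used}
${\bf P}_k$ is the orthogonal projection onto $span({\bf x}_1,\dotsc,{\bf x}_k)$, and ${\bf P}_0$ is the zero matrix. R.V stands for random variable. $\mathbb{B}(a,b)$ is the Beta distribution, with density $t^{a-1}(1-t)^{b-1}/B(a,b)$ on $(0,1)$ and cumulative distribution function $F_{a,b}$. For an estimate $\hat{k}$, we write $PCS=\mathbb{P}(\hat{k}=k_0)$, $\PO=\mathbb{P}(\hat{k}>k_0)$ and $\PU=\mathbb{P}(\hat{k}<k_0)$. Throughout,
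\begin{equation}
m=n-k_0,\qquad
\lambda=\frac{\|({\bf I}_n-{\bf P}_{k_0-1}){\bf x}_{k_0}\|_2^2\,\boldsymbol{\beta}_{k_0}^2}{\sigma^2}.
\end{equation}
The assumptions on the model give $m\geq1$ and $\lambda>0$.

\subsection{Prior art on RRT}
For $1\leq k\leq p$ and a tuning parameter $0<\alpha\leq1$, the residual ratios and thresholds of \cite{rrt} are
\begin{align}
RR(k)&=\frac{\|({\bf I}_n-{\bf P}_k){\bf y}\|_2^2}{\|({\bf I}_n-{\bf P}_{k-1}){\bf y}\|_2^2},\\
\Gam(k)&=F^{-1}_{\frac{n-k}{2},\frac12}\left(\frac{\alpha}{p}\right),
\end{align}
and the RRT estimate is
\begin{equation}\label{rule}
\hat{k}_{RRT}=\max\{k:RR(k)\leq\Gam(k)\}.
\end{equation}
If the set in (\ref{rule}) is empty, \cite{rrt} raises $\alpha$ until it is not. Everything below holds whichever value is returned in that case.

The consistency proof in \cite{rrt} controls overestimation by a union bound. Most of the effort goes into showing that $k_0$ itself passes the test in (\ref{rule}), and this takes two stages. The first shows that $\Gam(k_0)\rightarrow1$ \cite[Appendix D]{rrt}. For constant $\alpha/p$ it cites a limit theorem for Beta quantiles \cite{askitis}. Otherwise it expands $F^{-1}_{a,b}(z)$ in a series at $z=0$, inserts an asymptotic expansion of $B(a,b)$, and has to discard the higher terms while $a\rightarrow\infty$ and $z\rightarrow0$ together. The second stage \cite[Appendix E]{rrt} uses weak laws for central and non-central chi square R.Vs, along with stochastic monotonicity in the non-centrality parameter. The analysis of RRT for orthogonal matching pursuit \cite{omp} has a finite sample guarantee expressed through the threshold, and it too reaches consistency via a limit theorem for that threshold.

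Since $(n-k)(1/RR(k)-1)$ is a squared $t$-statistic, (\ref{rule}) is a downward sequence of $t$-tests of the kind studied by Anderson \cite{anderson}. Consistent order estimation by tests whose levels shrink with $n$ appears in \cite{potscher,bauer}. Baraud, Huet and Laurent \cite{baraud} obtained non-asymptotic power bounds for multiple $F$-tests by bounding the quantile and the statistic separately, and we follow the same general plan. From their result, Rohart \cite[Theorem 2.1]{rohart} derived a finite sample error bound for a different MOS rule, which tests upward. Davies and D\"umbgen \cite{davies} also select covariates by referring residual ratios to Beta distributions, and their analysis compares Beta and chi square quantiles.

\subsection{Contribution of this article}
We replace both stages of the proof in \cite{rrt} by the inequality
\begin{equation}\label{headline}
1-PCS\leq\alpha+\frac{2}{\lambda}\Big(1+m\big[(p/\alpha)^{2/m}-1\big]\Big).
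\end{equation}
The first stage becomes one substitution in an integral. The second becomes one use of Markov's inequality, for which only the variances of the noise coordinates matter. The consistency theorem is then read off from the bound, without expansions, probabilistic limit theorems, or separate cases for the growth of $p$ and $\alpha$. No result of \cite{rrt} is assumed.

The individual tools are standard. Lemma \ref{lem:coordinates} is the classical canonical form of the linear model and corresponds to \cite[Lemma 2]{rrt}. The union bound is that of \cite[Theorem 1]{rrt}. The substitution in Lemma \ref{lem:threshold} is a familiar way to estimate $F_{a,b}$, for which much finer bounds are available \cite{segura,henzi}. Our contribution is the observation that this crude estimate and a first moment are enough.

Section II describes the residual ratios and bounds the threshold. Section III proves (\ref{headline}) and draws its consequences. The complete consistency proof consists of Lemmas \ref{lem:coordinates} and \ref{lem:threshold} and Theorems \ref{thm:finite} and \ref{thm:main}.

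\section{Behaviour of residual ratios and thresholds}
We begin by writing the ratios with $k\geq k_0$ in coordinates.

\begin{lemma}\label{lem:coordinates}
There are independent $\mathcal{N}(0,1)$ R.Vs $g_1,\dotsc,g_n$ and a constant $\mu$ with $\mu^2=\lambda$ such that, with $S_k=\sum_{j>k}g_j^2$, the following hold.\\
a). $RR(k)=\dfrac{S_k}{S_k+g_k^2}\sim\mathbb{B}\left(\dfrac{n-k}{2},\dfrac12\right)$ for $k_0<k\leq p$.\\
b). $RR(k_0)=\dfrac{S_{k_0}}{S_{k_0}+(\mu+g_{k_0})^2}$.
\end{lemma}
\begin{proof}
Orthonormalize the columns of ${\bf X}$. The details are in Appendix A.
\end{proof}

From now on, let $\gamma=\Gam(k_0)\in(0,1]$. The consistency proof needs just one fact about this number.

\begin{lemma}\label{lem:threshold}
$\gamma\geq(\alpha/p)^{2/m}$.
\end{lemma}
\begin{proof}
Put $a=m/2$. Substituting $t=\gamma u$ in the integral that defines $F_{a,\frac12}(\gamma)=\alpha/p$ gives
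\begin{equation}\label{substitution}
\frac{\alpha}{p}=\gamma^{a}\int_0^1\frac{u^{a-1}(1-\gamma u)^{-1/2}}{B(a,\frac12)}\,du\leq\gamma^{a}.
\end{equation}
The inequality holds because $1-\gamma u\geq1-u$, so that the integrand is at most the $\mathbb{B}(a,\frac12)$ density.
\end{proof}

\section{Analysis of RRT based MOS}
The two lemmas give an error bound valid for all $n$ and $\sigma^2$.

\begin{thm}\label{thm:finite}
For $0<\alpha\leq1$, put
\begin{equation}
\tau=(p/\alpha)^{2/m}-1,\qquad\epsilon=\frac{2(1+m\tau)}{\lambda}.
\end{equation}
Then RRT satisfies $\PU\leq\epsilon$ and $\PO\leq1-PCS\leq\alpha+\epsilon$.
\end{thm}
\begin{proof}
Define the false alarm and miss events
\begin{align*}
\mathcal{A}&=\{RR(k)\leq\Gam(k)\text{ for some }k>k_0\},\\
\mathcal{M}&=\{RR(k_0)>\gamma\}.
\end{align*}
Outside $\mathcal{M}$, the set in (\ref{rule}) contains $k_0$, so $\hat{k}_{RRT}\geq k_0$. Outside $\mathcal{A}\cup\mathcal{M}$, its largest element is $k_0$. By a) of Lemma \ref{lem:coordinates}, $\mathcal{A}$ is a union of $p-k_0$ events of probability $\alpha/p$, so $\mathbb{P}(\mathcal{A})\leq\alpha$. It remains to show that $\mathbb{P}(\mathcal{M})\leq\epsilon$.

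On $\mathcal{M}$, Lemma \ref{lem:threshold} gives $1/RR(k_0)\leq1+\tau$. By b) of Lemma \ref{lem:coordinates}, this says that $(\mu+g_{k_0})^2\leq\tau S_{k_0}$. Hence, on $\mathcal{M}$,
\begin{equation}\label{markov}
\lambda=\mu^2\leq2g_{k_0}^2+2(\mu+g_{k_0})^2\leq2g_{k_0}^2+2\tau S_{k_0}.
\end{equation}
The right side of (\ref{markov}) is a non-negative R.V with mean $2(1+m\tau)$. By Markov's inequality, it is at least $\lambda$ with probability at most $\epsilon$.
\end{proof}

\subsection{High SNR behaviour}
The first consequence is \cite[Theorem 3]{rrt}.

\begin{corollary}
Fix ${\bf X}$, $\boldsymbol{\beta}$ and $\alpha$, and let $\sigma^2\rightarrow0$. Then $\PU\rightarrow0$, $\limsup\PO\leq\alpha$ and $\liminf PCS\geq1-\alpha$.
\end{corollary}
\begin{proof}
Here $m$ and $\tau$ are fixed and $\lambda\rightarrow\infty$, so $\epsilon\rightarrow0$ in Theorem \ref{thm:finite}.
\end{proof}

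\subsection{Large sample behaviour of $\Gam(k_0)$}
In the rest of this section, $p$, $k_0$, ${\bf X}$, $\boldsymbol{\beta}$, $\sigma^2$ and $\alpha$ may all depend on $n$. Our consistency proof does not use the limit of the threshold. We record it because (\ref{substitution}) gives all three cases of \cite[Theorem 4]{rrt} at once.

\begin{thm}\label{thm:limit}
If $k_0/n\rightarrow k_{lim}<1$ and $\log(\alpha)/n\rightarrow\alpha_{lim}\in[-\infty,0]$, then $\Gam(k_0)\rightarrow\exp\big(2\alpha_{lim}/(1-k_{lim})\big)$, where $\exp(-\infty)=0$.
\end{thm}
\begin{proof}
The proof is in Appendix B.
\end{proof}

\subsection{Large sample consistency of RRT}
We now come to the main theorem.

\begin{thm}[{Kallummil and Kalyani \cite[Theorem 5]{rrt}}]\label{thm:main}
Let $n\rightarrow\infty$, and assume that\\
a). $k_0/n\rightarrow k_{lim}\in[0,1)$, and\\
b). for some $M_1>0$, $\lambda\geq M_1n$ for all large $n$.\\
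Then the following hold.\\
R1). If $\alpha\rightarrow0$ and $\log(\alpha)/n\rightarrow0$, then $PCS\rightarrow1$.\\
R2). If $\alpha\in(0,1]$ is fixed, then $\PU\rightarrow0$ and $\limsup\PO\leq\alpha$.
\end{thm}
\begin{proof}
In both R1) and R2), $0\leq\log(p/\alpha)\leq\log n-\log\alpha=o(n)$. Since $m/n\rightarrow1-k_{lim}>0$, it follows that $\tau\rightarrow0$. By b) and $m\leq n$, for large $n$,
\begin{equation}
\epsilon\leq\frac{2}{M_1}\left(\frac1n+\tau\right)\rightarrow0.
\end{equation}
Both statements now follow from Theorem \ref{thm:finite}.
\end{proof}

\begin{remark}
The last assertion of R2) is written as $\lim\PO\leq\alpha$ in \cite{rrt}. It has to be read as an upper limit, because the limit need not exist. Indeed, $\mathbb{P}(\mathcal{A})\leq\PO\leq\mathbb{P}(\mathcal{A})+\epsilon$, and $\mathbb{P}(\mathcal{A})=\alpha/p$ when $k_0=p-1$. The hypotheses allow $p$ to alternate between $2$ and $4$.
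\end{remark}

Condition b) asks $\lambda$ to grow linearly in $n$. Theorem \ref{thm:finite} shows that it only has to outgrow $1+\log(p/\alpha)$.

\begin{corollary}\label{cor:weak}
Put $L=\log(p/\alpha)$. Suppose that $L/m$ stays bounded and $\lambda/(1+L)\rightarrow\infty$. Then $\PU\rightarrow0$ and $1-PCS\leq\alpha+o(1)$.
\end{corollary}
\begin{proof}
The inequality $e^x-1\leq xe^x$ at $x=2L/m$ gives $m\tau\leq2Le^{2L/m}=O(L)$. Hence $\epsilon\rightarrow0$.
\end{proof}

\begin{remark}
Let ${\bf X}$ have orthonormal columns and let $\boldsymbol{\beta}_1=\dotsb=\boldsymbol{\beta}_{k_0}$. With $SNR=\|{\bf X}\boldsymbol{\beta}\|_2^2/(n\sigma^2)$, we have $\lambda=n\,SNR/k_0$. When $k_0\rightarrow\infty$ at fixed SNR, condition b) fails, and \cite[Corollary 2]{rrt} leaves consistency undecided. Corollary \ref{cor:weak} shows that RRT with $\alpha=n^{-c}$, for any fixed $c>0$, is consistent in this setting whenever $k_0=o(n/\log n)$.
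\end{remark}

\section{Conclusions and directions of future research}
The large sample consistency of RRT follows from a union bound, a change of variable and Markov's inequality. The same finite sample bound covers the high SNR regime and signals much weaker than those in the original theorem. We did not optimize its constants or its decay in $\lambda$. Our bound on the miss probability uses only the second moments of the noise, so an extension to non-Gaussian white noise would need a new argument for the false alarm probability alone.

\section*{Appendix A: Proof of Lemma \ref{lem:coordinates}}
Apply the Gram--Schmidt process to ${\bf x}_1,\dotsc,{\bf x}_p$ and extend the result to an orthonormal basis ${\bf q}_1,\dotsc,{\bf q}_n$ of $\mathbb{R}^n$. The R.Vs $g_j={\bf q}_j^T{\bf w}/\sigma$ are independent $\mathcal{N}(0,1)$. With $z_j={\bf q}_j^T{\bf y}/\sigma$,
\begin{equation}\label{tail}
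\|({\bf I}_n-{\bf P}_k){\bf y}\|_2^2=\sigma^2\sum_{j>k}z_j^2,\qquad0\leq k\leq p.
\end{equation}
Since ${\bf q}_j^T{\bf x}_i=0$ for $i<j$, we have $z_j=g_j$ for $j>k_0$ and $z_{k_0}=\mu+g_{k_0}$, where $\mu=\boldsymbol{\beta}_{k_0}{\bf q}_{k_0}^T{\bf x}_{k_0}/\sigma$. Also $({\bf I}_n-{\bf P}_{k_0-1}){\bf x}_{k_0}=({\bf q}_{k_0}^T{\bf x}_{k_0}){\bf q}_{k_0}$, so $\mu^2=\lambda$. Dividing consecutive instances of (\ref{tail}), which are positive almost surely, gives both formulas for $RR$.

The distribution in a) is the textbook representation of a Beta R.V, and we verify it for completeness. With $d=n-k$, the pair $(\sqrt{S_k},|g_k|)$ has density proportional to $r^{d-1}e^{-(r^2+s^2)/2}$ on the quadrant $r,s>0$. Its polar angle $\theta$ therefore has density proportional to $\cos^{d-1}\theta$ on $(0,\pi/2)$. Hence $RR(k)=\cos^2\theta$ has density proportional to $t^{d/2-1}(1-t)^{-1/2}$ on $(0,1)$.\hfill$\square$

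\section*{Appendix B: Proof of Theorem \ref{thm:limit}}
In (\ref{substitution}) we have $(1-\gamma u)^{-1/2}\geq1$. Also $B(a,\frac12)\leq B(\frac12,\frac12)=\pi$, because $a\geq\frac12$. The integral in (\ref{substitution}) thus lies between $1/(\pi a)$ and $1$. As $1\leq p<n$ and $\pi a\leq2n$, this gives $\alpha/n\leq\gamma^{m/2}\leq2n\alpha$. Taking logarithms and using $m/n\rightarrow1-k_{lim}>0$,
\begin{equation}
\left|\log\gamma-\frac{2\log\alpha}{m}\right|\leq\frac{2\log(2n)}{m}\rightarrow0.
\end{equation}
The theorem follows since $2\log(\alpha)/m\rightarrow2\alpha_{lim}/(1-k_{lim})$.\hfill$\square$

\end{document}
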